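\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{A sharp bound on the edge covering number of regular triple systems of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Berger and Holzman proved that the integrality gap in the $3$-set cover problem is at most $3/2$. In particular, $n/2$ edges suffice to cover a $3$-uniform, $d$-regular hypergraph on $n$ vertices. We determine exactly how far this bound can be improved when $d$ is sufficiently large and there are no repeated edges. The answer is $4n/9$ for even $d$, and $4dn/(9d+3)$ for odd $d$. We construct hypergraphs attaining these values and characterize all cases of equality. Nothing is assumed about codegrees, or about the size of $n$ relative to $d$. We also prove that there is an absolute constant $\varepsilon_0>0$ with the following property: in a hypergraph of rank $3$, a fractional edge cover which gives each triple weight at most $\varepsilon_0$ can be rounded to an edge cover at most $4/3$ times its size. The factor $4/3$ is best possible.
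\end{abstract}

\section{Introduction}
A \emph{hypergraph} $H=(V,E)$ consists of a finite set $V$ of \emph{vertices} and a set $E$ of non-empty subsets of $V$, its \emph{edges}, whose union is $V$. In particular, an edge cannot be repeated. The \emph{rank} of $H$ is the largest size of an edge. We call $H$ $k$-\emph{uniform} if all edges have size $k$, and $d$-\emph{regular} if each vertex lies in exactly $d$ edges.

The \emph{edge covering number} $\rho(H)$ is the least number of edges whose union is $V$. Computing it for hypergraphs of rank $k$ is the $k$-set cover problem. For $f:E\to\mathbb{R}_+$ and $U\subseteq V$ we put
\[ |f|=\sum_{e\in E}f(e), \qquad f[U]=\sum_{e\supseteq U}f(e), \]
and we drop the braces around small sets. The function $f$ is a \emph{fractional edge cover} if $f[v]\ge1$ for all $v\in V$, and it is \emph{exact} if $f[v]=1$ for all $v\in V$. The minimum of $|f|$ over fractional edge covers is denoted by $\rho^*(H)$, and $\rho(H)/\rho^*(H)$ is the \emph{integrality gap}. If $H$ is $k$-uniform and $d$-regular with $n$ vertices, then the constant function $1/d$ is optimal and $\rho^*(H)=n/k$.

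In rank $2$ the largest gap is $\frac43$, attained by the triangle. In rank $3$, the general bound of Lov\'asz~\cite{Lo} gives $\frac{11}{6}$, and Fujito and Okumura~\cite{FO} lowered this to $\frac53$. The right constant was found by Berger and Holzman.

\begin{theorem}[{\cite{BH}}]\label{thm:BH}
Every hypergraph $H$ of rank $3$ satisfies $\rho(H)\le\frac32\rho^*(H)$. In particular, if $H$ is $3$-uniform and regular with $n$ vertices, then $\rho(H)\le\frac n2$.
\end{theorem}

They give several examples of equality, some of them connected and arbitrarily large. All of these have degree $2$ or $3$, so their fractional covers put a large weight on individual triples. Our first result says that without such triples, the bound for graphs holds in rank $3$ as well, with no error term.

\begin{theorem}\label{thm:frac}
There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $H$ be a hypergraph of rank at most $3$, and let $f$ be a fractional edge cover with $f(e)\le\varepsilon_0$ for every edge $e$ of size $3$. Then
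\[ \rho(H)\le\frac43|f|. \]
\end{theorem}

Edges of size $1$ or $2$ may have any weight. Given an arbitrary $f$, we can therefore replace each triple of weight above $\varepsilon_0$ by its three pairs, each with half of its weight. This gives the following.

\begin{corollary}\label{cor:heavy}
Let $f$ be a fractional edge cover in a hypergraph $H$ of rank $3$, and let $w$ be the total weight of the triples $e$ with $f(e)>\varepsilon_0$. Then $\rho(H)\le\frac43|f|+\frac23w$.
\end{corollary}

Thus, when the gap is $\frac32$, every optimal fractional edge cover has at least a quarter of its weight on such triples. Our second result settles the regular case for each large degree.

\begin{theorem}\label{thm:reg}
There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$. If $H=(V,E)$ is a $3$-uniform, $d$-regular hypergraph with $n$ vertices, then
\[ \rho(H)\le\frac{2|E|}{\lceil 3d/2\rceil}=
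\begin{cases} \dfrac{4n}{9} & \text{if $d$ is even,}\\[8pt] \dfrac{4dn}{9d+3} & \text{if $d$ is odd.}\end{cases} \]
Equality holds if and only if there are disjoint $3$-sets $T_1,\ldots,T_t$, none of them an edge, such that every edge meets exactly one $T_i$, and every $T_i$ meets exactly $\lceil 3d/2\rceil$ edges.
\end{theorem}

The first example below shows that both theorems are sharp. The other two show what happens for small degree and for larger rank.

\begin{example}[Equality]\label{ex:sharp}
Let $d\ge2$. Take disjoint sets $T_i=\{a_i,b_i,c_i\}$, $i=1,\ldots,d$, and three further disjoint sets $A,B,C$ with $|A|=\lceil d/2\rceil$ and $|B|=|C|=\lfloor d/2\rfloor$. For each $i$ take the edges
\[ b_ic_iu\ \ (u\in A),\qquad a_ic_iu\ \ (u\in B),\qquad a_ib_iu\ \ (u\in C). \]
If $d$ is odd, add two more vertices $x,y$ and the $d$ edges $a_ixy$. The resulting hypergraph is $d$-regular and has $d\lceil 3d/2\rceil$ edges. Each $T_i$ needs two edges to cover it, and no edge meets two of the $T_i$. Hence $\rho(H)\ge 2d=2|E|/\lceil 3d/2\rceil$. Disjoint copies give arbitrarily large examples. Taking $d$ even and large, we also see that the factor $\frac43$ in Theorem~\ref{thm:frac} cannot be lowered, even for $3$-uniform hypergraphs and however small $\varepsilon_0$ is.
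\end{example}

\begin{example}[Small degree]\label{ex:small}
The ten triples
\[ 123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246 \]
form a $5$-regular hypergraph in which any two edges meet. Let $d\in\{5,6,7\}$, and add the $3(d-5)$ pairs of a $(d-5)$-regular graph on the same six vertices. Take $d$ disjoint copies of the result. For each of the pairs, extend its $d$ copies by one common new vertex. We obtain a $3$-uniform, $d$-regular hypergraph with $d(3d-5)$ edges and $\rho\ge3d$. This violates the bound in Theorem~\ref{thm:reg}, so $d_0\ge8$.
\end{example}

\begin{example}[Larger rank]\label{ex:lift}
Let $H_0$ be $(k-1)$-uniform and $r$-regular, and let $d=rj$. Take $d$ disjoint copies of $H_0$, and a set $A_e$ of $j$ new vertices for each edge $e$ of $H_0$. Extend every copy of $e$ by one vertex of $A_e$, in all possible ways. The resulting hypergraph $H$ is $k$-uniform and $d$-regular, with $\rho(H)\ge d\rho(H_0)$ and $\rho^*(H)=d\rho^*(H_0)$. So the gap of $H$ is at least that of $H_0$. In particular, the examples of \cite{BH} yield $4$-uniform hypergraphs of arbitrarily large degree with gap at least $\frac32$.
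\end{example}

With vertices and edges interchanged, the regular case asks for small transversals in $d$-uniform hypergraphs of degree $3$. The bound $\frac n2$ was proved in that form for $d=4$ by Henning and Yeo~\cite{HY}, and for $d=6$ by Henning, L\"owenstein and Yeo~\cite{HLY}. See Shan~\cite{Sh} for recent work in this direction. Translated to our setting, these papers allow repeated edges. A large degree is then of no help, because repeating all edges does not change $\rho$.

The closest earlier results come from the nibble method. By the theorem of Frankl and R\"odl~\cite{FR} and Pippenger, in the fractional form due to Kahn~\cite{Ka}, we have $\rho(H)\le(1+o(1))|f|$ in bounded rank when $f[uv]$ is small for all pairs $uv$. Kahn and Kayll~\cite{KK} reached the same conclusion when $f[U]$ is small only for $3$-sets $U$, provided that the pair weights locally satisfy the constraints of the matching polytope. The idea of rounding the heavy pairs by a random matching with weak dependence, and the role of odd cycles as the obstruction, are due to them. Their approach leads to the factor $\frac43+o(1)$ (Corollary~\ref{cor:asym} below), which we do not claim as new. Our contribution is to remove the error term, which in general cannot be done in higher rank. Note that the error term exceeds the difference between the two cases in Theorem~\ref{thm:reg}. Since we use Kahn's theorem, we do not obtain explicit values of $\varepsilon_0$ and $d_0$.

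In Section~2 we prove a version of the approximate rounding in which a random set of vertices may be left uncovered. In Section~3 we isolate the $3$-sets that behave like the $T_i$ in Example~\ref{ex:sharp}, and handle them by a network flow. All errors then become proportional to the weight of the remaining edges, on which we gain over the factor $\frac43$. This proves Theorem~\ref{thm:frac}. Theorem~\ref{thm:reg} is proved in Section~4.

\section{Preliminaries}
A \emph{weighted family} on $V$ is a finite list of non-empty subsets of $V$, again called edges, with non-negative weights $g(e)$. Here repetitions are allowed, and the edges need not cover $V$. We use $|g|$ and $g[U]$ as before, and for a $3$-set $T$ we put
\[ m_g(T)=\sum\{g(e): |e\cap T|\ge2\}. \]
Clearly $2m_g(T)\le\sum_{v\in T}g[v]$. We write $x^+$ for $\max\{x,0\}$.

A fractional edge cover $f$ can be made exact by shrinking edges. For each $v$ in turn, move a total weight of $f[v]-1$ from edges $e\ni v$ to the sets $e\setminus\{v\}$, discarding the empty set. This increases neither $|f|$ nor any $f[U]$, and every new set is contained in an original edge. So in Theorem~\ref{thm:frac} we may assume that $f$ is exact.

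We will use the following simple estimate. Let $Y=\sum_iY_i$ with $0\le Y_i\le b$, and suppose that for each $i$ there are at most $\Lambda$ indices $j$ (counting $i$) such that $Y_i$ and $Y_j$ are not independent. Bounding each non-zero covariance by $b\,\EE Y_i$, we get
\begin{equation}\label{eq:var}
\Var Y\le b\Lambda\,\EE Y.
\end{equation}

We also need the theorems of Edmonds and of Kahn. The \emph{matching polytope} of a graph is the convex hull of the indicator vectors of its matchings.

\begin{theorem}[{\cite{Ed}}]\label{thm:Ed}
A non-negative weight function on the edges of a graph lies in the matching polytope if and only if the total weight at each vertex is at most $1$, and the total weight inside each vertex set $U$ of odd size is at most $(|U|-1)/2$.
\end{theorem}

\begin{theorem}[{\cite{Ka}, see also \cite{KK}}]\label{thm:Kahn}
For every $k$ and $\alpha>0$ there is $\delta>0$ such that the following holds. If $f$ is a fractional edge cover in a hypergraph $H$ of rank at most $k$, and $f[uv]\le\delta$ for all distinct vertices $u,v$, then $\rho(H)\le(1+\alpha)|f|$.
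\end{theorem}

\subsection{Random matchings with bounded range}
The next lemma is proved by merging matchings along short alternating paths. This device appears in Arora, Frieze and Kaplan~\cite{AFK} and in Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.

\begin{lemma}\label{lem:local}
For every $D$ and $\alpha>0$ there is $r$ with the following property. Let $G$ be a graph with $n$ vertices and maximum degree at most $D$, and let $y$ lie in its matching polytope. Then there are independent random variables $\xi_v$, $v\in V(G)$, and a random matching $M$ in $G$ such that:
\begin{itemize}
\item[(a)] $\sum_{K\in E(G)}|\PP(K\in M)-y_K|\le\alpha n$.
\item[(b)] For each vertex $v$, the set of edges of $M$ containing $v$ is determined by the variables $\xi_u$ with $u$ at distance at most $r$ from $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Sample $2^j$ matchings independently from a distribution with mean $y$. The expected $\ell_1$-distance between $y$ and the average of their indicator vectors is at most $Dn2^{-j/2}$. So for a suitable $j=j(D,\alpha)$, we can fix $2^j$ matchings for which this distance is at most $\alpha n/2$.

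Let $a$ be a large integer. We \emph{merge} two matchings $M_1,M_2$ as follows. Their symmetric difference consists of disjoint paths and cycles. Delete each of its edges independently with probability $1/a$, and then delete every component that still has more than $2a^2$ edges. In each remaining component keep either the edges of $M_1$ or those of $M_2$, according to a fair coin. Together with $M_1\cap M_2$, the edges kept form a matching.

An edge is deleted in the second step only if the next $a^2$ edges in one of the two directions survived the first step. Thus each edge is deleted with probability at most $1/a+2(1-1/a)^{a^2}\le3/a$. Hence its probability of being in the merged matching is within $3/a$ of the average of its indicators in $M_1$ and $M_2$.

Now merge the $2^j$ matchings in pairs, then merge the results in pairs, and so on, until one matching $M$ remains. Each edge accumulates an error of at most $3j/a$, so (a) holds when $a$ is large in terms of $D$ and $\alpha$. For each merge, give every edge of $G$ its own deletion bit and its own coin, and store them in the variable $\xi_v$ of one of its endpoints. Let a component use the coin of its first edge in a fixed order. The outcome of a merge at an edge then depends only on the input and the random bits within distance $O(a^2)$. This gives (b) with $r=O(ja^2)$.
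\end{proof}

\subsection{Rounding with an error term}
\begin{lemma}\label{lem:round}
For every $k$ and $\gamma>0$ there are $\varepsilon>0$ and $\Lambda\ge1$ with the following property. Let $\frac23\le\theta\le\frac45$, and let $g$ be a weighted family on an $n$-set $V$ whose edges have size at most $k$. Suppose that $g[v]\le1$ for all $v$, and that
\[ g[T]\le\varepsilon \quad\text{and}\quad m_g(T)\le1/\theta \qquad\text{for every $3$-set } T. \]
Then there is a random set $Q\subseteq V$ such that:
\begin{itemize}
\item[(a)] $\PP(v\in Q)=1-g[v]$ for all $v$.
\item[(b)] For each $v$, the events $u\in Q$ and $v\in Q$ are independent for all but at most $\Lambda$ vertices $u$.
\item[(c)] The least number of edges and singletons needed to cover $V\setminus Q$ has expectation at most $(2-\theta)|g|+\gamma n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\alpha$ be small in terms of $k$ and $\gamma$, and let $J=\lceil k/\alpha\rceil$. Choose constants $1=\delta_0>\delta_1>\cdots>\delta_J>\varepsilon>0$, each sufficiently small in terms of $k$, $\alpha$ and its predecessor.

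\medskip
\noindent\underline{Step 1: splitting the edges into parts}.
The sum of $g[uv]$ over all pairs is at most $kn$. Hence for some $i<J$ the pairs with $\delta_{i+1}\le g[uv]<\delta_i$ contribute at most $\alpha n$ to it. Call a pair \emph{heavy} if $g[uv]\ge\delta_i$, and \emph{light} if $g[uv]<\delta_{i+1}$. The heavy pairs form a graph $G$ on $V$ of maximum degree at most $D=k/\delta_i$. Call an edge \emph{clean} if each of its pairs is heavy or light, and its heavy pairs are disjoint. The edges that are not clean have total weight at most $\alpha n+\varepsilon D^2n\le2\alpha n$.

We form a new weighted family $h$. An edge $e$ that is not clean is replaced by its singletons, each of weight $g(e)$. A clean edge $e$ is kept with weight $\theta g(e)$. We also partition it into two sets that contain no heavy pair, and add each of them (if non-empty) with weight $(1-\theta)g(e)$. Then $h[v]=g[v]$ and $h[uv]\le g[uv]$ for all $u,v$, and
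\begin{equation}\label{eq:h}
|h|\le(2-\theta)|g|+2k\alpha n.
\end{equation}
By a \emph{part} we mean a singleton or a heavy pair. There are at most $(D+1)n$ parts. The parts of an edge of $h$ are its heavy pairs and the singletons of its remaining vertices. Two vertices in different parts of such an edge form a light pair. Let $y_P$ be the total $h$-weight of the edges that have $P$ as a part, so that $\sum_{P\ni v}y_P=g[v]$.

The restriction of $y$ to $E(G)$ has total weight at most $\theta$ at each vertex. Its weight inside a $3$-set $T$ is at most $\theta m_g(T)\le1$. Its weight inside a set $U$ with $|U|\ge5$ is at most $\frac25|U|\le(|U|-1)/2$. By Theorem~\ref{thm:Ed} it lies in the matching polytope.

\medskip
\noindent\underline{Step 2: choosing parts at random}.
Let $M$ and $r$ be given by Lemma~\ref{lem:local}. Put $s_v=1-g[v]$, and let $a_v$ be the probability that $M$ misses $v$. Each vertex $v$ missed by $M$ is placed in a set $Q_0$ with probability $\min\{1,s_v/a_v\}$, using a new coin. Let $\cP$ consist of the pairs in $M$ and the singletons of the missed vertices outside $Q_0$. Thus $\cP$ is a partition of $V\setminus Q_0$ into parts.

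Let $I_P$ be the indicator of $P\in\cP$, and let $p_P=\EE I_P$. We have $p_{\{v\}}=(1-s_v-\sum_{K\ni v}p_K)^+$ and $y_{\{v\}}=1-s_v-\sum_{K\ni v}y_K\ge0$, where $K$ ranges over heavy pairs. Therefore
\begin{equation}\label{eq:py}
\sum_P|p_P-y_P|\le3\alpha n.
\end{equation}
Since $\PP(v\in Q_0)\le s_v$, one more coin at each vertex enlarges $Q_0$ to a set $Q$ satisfying (a). We include both coins in $\xi_v$. Call two vertices \emph{near} if their distance in $G$ is at most $2r$. Each vertex is near at most $\Lambda_i=(D+1)^{2r}$ vertices. So (b) holds, with $\Lambda$ the largest of the $J$ possible values of $\Lambda_i$.

\medskip
\noindent\underline{Step 3: covering the chosen parts}.
Put $\pi=\alpha/(D+1)$. Call an edge of $h$ \emph{good} if each of its parts $P$ has $p_P\ge\pi$, and no two vertices in different parts of it are near. By (\ref{eq:py}), the other edges have total weight at most $4\alpha n+\Lambda_i\delta_{i+1}n\le5\alpha n$. For a good edge $e$ and for a part $P$ define
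\[ t(e)=h(e)\prod_{P'\text{ part of }e}\frac{I_{P'}}{p_{P'}},\qquad
W_P=\sum_{\substack{e\text{ good}\\ P\text{ part of }e}}h(e)\prod_{\substack{P'\text{ part of }e\\ P'\ne P}}\frac{I_{P'}}{p_{P'}}. \]
The indicators of the parts of a good edge depend on disjoint sets of variables $\xi_v$. Hence $\EE t(e)=h(e)$, the variable $W_P$ is independent of $I_P$, and $\EE W_P\le y_P$, with $\sum_P(y_P-\EE W_P)\le5k\alpha n$.

The terms of $W_P$ indexed by $e$ and $e'$ are independent unless some $u\in e'\setminus P$ is near a vertex of $e\setminus P$. Given $e$, there are at most $k\Lambda_i$ candidates for $u$, and such a $u$ forms a light pair with any vertex of $P$. It follows that
\[ \Var W_P\le k\Lambda_i\delta_{i+1}\pi^{-2k}\le\pi^2. \]

Consider the hypergraph with vertex set $\cP$ whose edges are all singletons, and the sets of parts of those good edges that have all their parts in $\cP$. Give the latter the weights $t(e)$, adding the weights of equal sets. The weight at a vertex $P\in\cP$ is then $W_P/p_P$. We obtain a fractional edge cover by adding weight $(1-W_P/p_P)^+$ to the singleton $\{P\}$. The expected total added weight is
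\[ \sum_P\EE(p_P-W_P)^+\le\sum_P\bigl(|p_P-y_P|+(y_P-\EE W_P)+\pi\bigr)\le(5k+4)\alpha n. \]
Any two members of $\cP$ lie in common edges of total weight at most $\pi^{-k}\delta_{i+1}$, so Theorem~\ref{thm:Kahn} applies. For each edge of this hypergraph, the union of its members is a singleton or is contained in an edge of $g$. By (\ref{eq:h}), the expectation in (c) is thus at most
\[ (1+\alpha)\bigl((2-\theta)|g|+(7k+4)\alpha n\bigr). \]
As $|g|\le n$, this proves (c).
\end{proof}

For an exact fractional edge cover we may always take $\theta=\frac23$, and then $Q=\emptyset$ and $n\le k|g|$. We record the outcome for comparison.

\begin{corollary}\label{cor:asym}
For every $k$ and $\gamma>0$ there is $\varepsilon>0$ such that $\rho(H)\le(\frac43+\gamma)|f|$ whenever $H$ has rank at most $k$ and $f$ is a fractional edge cover with $f[T]\le\varepsilon$ for all $3$-sets $T$.
\end{corollary}

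Here $\gamma$ cannot be replaced by $0$ for all $k$. Take $t$ disjoint $3$-sets, with $t$ not divisible by $3$, and let the edges be all unions of three pairs taken from three different $3$-sets. This hypergraph is $6$-uniform and regular. Its uniform fractional edge cover has $|f|=t/2$ and $f[T]=O(1/t)$ for all $3$-sets $T$, whereas $\rho\ge\lceil2t/3\rceil>\frac43|f|$.

\section{Proof of Theorem~\ref{thm:frac}}
Fix a sufficiently small absolute constant $\eta\le\frac1{400}$. The constants implicit in the $O(\cdot)$ notation do not depend on $\eta$. Let $\varepsilon$ and $\Lambda$ be given by Lemma~\ref{lem:round} for $k=3$ and $\gamma=\eta^6$, and put
\[ \varepsilon_0=\min\{\varepsilon,\eta^6/\Lambda\},\qquad \theta=\frac4{6-\eta}. \]
Note that $2-\theta\le\frac43-\frac\eta9$. Throughout this section $H=(V,E)$ has rank at most $3$, and $f$ is an exact fractional edge cover with $f(e)\le\varepsilon_0$ for all triples $e$. We set $f(e)=0$ when $e$ is not an edge.

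Call a $3$-set $T$ \emph{tight} if $m_f(T)>(3-\eta)/2$. Its three pairs are its \emph{sides}.

\begin{lemma}\label{lem:tight}
The tight sets are pairwise disjoint, and each tight set $T$ satisfies:
\begin{itemize}
\item[(a)] The edges $e$ with $|e\cap T|$ odd have total weight less than $\eta$.
\item[(b)] For each side $K$, the edges $e$ with $e\cap T=K$ have total weight between $\frac12-\eta$ and $\frac12+\eta$.
\end{itemize}
Moreover, there is a family $\cT$ of tight sets, with union $X$, such that:
\begin{itemize}
\item[(c)] For $T\in\cT$, the edges meeting both $T$ and $X\setminus T$ have total weight at most $\eta$.
\item[(d)] For every $3$-set $T$, the edges $e$ with $e\cap X=\emptyset$ and $|e\cap T|\ge2$ have total weight at most $1/\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
By exactness, the weight in (a) equals $3-2m_f(T)$. Consequently, any two of the three weights in (b) add up to a number in $(1-\eta,1]$, which implies (b). If a vertex $v$ belonged to two tight sets, there would be three vertices $u$ with $f[uv]\ge\frac12-\eta$. Then $f[v]\ge3(\frac12-\eta)-3\varepsilon_0>1$, which is false.

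For distinct tight sets $T,T'$, let $w(T,T')$ be the total weight of the edges meeting both. Choose $\cT$ to maximize
\[ \eta|\cT|-\sum_{\{T,T'\}\subseteq\cT}w(T,T'). \]
Removing a member does not increase this quantity, and (c) follows. Part (d) is clear if $T\in\cT$ or $T$ is not tight. If $T$ is tight and $T\notin\cT$, then $\sum_{T'\in\cT}w(T,T')\ge\eta$ by maximality. An edge is counted at most twice in this sum, so the edges meeting both $T$ and $X$ have total weight at least $\eta/2$. Hence the weight in (d) is at most $(3-\eta/2)/2=1/\theta$.
\end{proof}

Fix such a family $\cT$, and call its members \emph{triangles}. We divide the edges $e$ of $H$ into four classes:
\begin{itemize}
\item $e$ is \emph{outer} if $e\cap X=\emptyset$;
\item $e$ is \emph{plain} if $e\cap X$ is a side of a triangle;
\item $e$ is \emph{lone} if $|e\cap X|=1$;
\item $e$ is \emph{linking} if it meets more than one triangle, or is itself a triangle.
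\end{itemize}
Lone edges and linking edges are called \emph{special}. By Lemma~\ref{lem:tight}(a) and (c), the special edges meeting a given triangle have total weight less than $2\eta$.

Let $\cT_1$ consist of the triangles whose lone edges have total weight at least $\eta^4$, and let $\cT_0=\cT\setminus\cT_1$. Denote by $\mu$ the total weight of the outer edges, by $z$ that of the linking edges, and by $\ell_i$ that of the lone edges meeting triangles in $\cT_i$. Thus $|\cT_1|\le\ell_1/\eta^4$. The plain edges have total weight $|f|-\mu-z-\ell_0-\ell_1$, so summing $f[v]$ over $X$ gives
\[ 3|\cT|\le2(|f|-\mu-z-\ell_0-\ell_1)+\ell_0+\ell_1+3z. \]
Equivalently,
\begin{equation}\label{eq:budget}
\frac43|f|\ge2|\cT|+\frac43\mu+\frac23(\ell_0+\ell_1)-\frac23z.
\end{equation}

For $u\notin X$ and $T\in\cT$, let $\kappa(u,T)$ be the total weight of the plain edges that contain $u$ and meet $T$, and let $\kappa(u)=\sum_T\kappa(u,T)$. Since $T$ has three sides,
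\begin{equation}\label{eq:kappa}
\kappa(u,T)\le3\varepsilon_0,\qquad\text{and also}\qquad\sum_{u\notin X}\kappa(u,T)\le\frac32.
\end{equation}
A lone edge is \emph{private} if no other special edge meets its triangle. A set $S$ of private edges is \emph{admissible} if
\[ \sum\{\kappa(u,T): T\text{ meets an edge of }S\}\le\frac{\kappa(u)}{20} \]
for every $u\notin X$ with $\kappa(u)\ge\eta^2$. Only $S=\emptyset$ is needed for Theorem~\ref{thm:frac}. Other sets $S$ will be used for odd degrees in Section~4.

\begin{proposition}\label{pro:main}
Let $S$ be admissible, and let $R$ be the set of vertices $u\notin X\cup\bigcup S$ with $\kappa(u)<\frac9{10}$. Then
\[ \rho(H)\le2|\cT|+\Bigl(\frac43-\frac\eta9\Bigr)\mu+\Bigl(\frac23-\frac\eta9\Bigr)\ell_1-3z+O(\eta^2)|R|. \]
\end{proposition}

The point is that the error involves $|R|$ and not $|V|$. We deduce the theorem in Subsection~3.1, and prove the proposition in the two subsections after it.

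\subsection{Proof of Theorem~\ref{thm:frac} from Proposition~\ref{pro:main}}
Combining the proposition with (\ref{eq:budget}), we obtain for every admissible $S$
\begin{equation}\label{eq:slack}
\frac43|f|-\rho(H)\ge\frac\eta9(\mu+\ell_1)+\frac23\ell_0+\frac73z-O(\eta^2)|R|.
\end{equation}
Take $S=\emptyset$. Every vertex of $R$ receives weight more than $\frac1{10}$ from edges that are not plain, so $|R|\le30(\mu+\ell_0+\ell_1+z)$. As $\eta$ is small,
\begin{equation}\label{eq:stab}
\frac43|f|-\rho(H)\ge\frac\eta{10}(\mu+\ell_0+\ell_1+z)\ge0.
\end{equation}
This proves Theorem~\ref{thm:frac}. \qed

\subsection{A random partial cover}
Every side of a triangle is contained in an edge, by Lemma~\ref{lem:tight}(b). So a triangle can be covered by two edges, and by one edge once any of its vertices is covered. We first choose some edges at random, and count the savings that they produce in this way.

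Let $V'$ consist of $R$ and one new vertex $v_T$ for each $T\in\cT_1$. We define a weighted family $g$ on $V'$. Each outer or linking edge $e$ that meets $R$ contributes $e\cap R$, with weight $f(e)$. Each lone edge $e$ that meets some $T\in\cT_1$ contributes the pairs $uv_T$ for $u\in e\cap R$, each with weight $f(e)$. Let $p$ be the total weight of these pairs. Then
\[ p\le2\ell_1,\qquad |g|\le\mu+z+p,\qquad g[v_T]\le2\eta. \]
For $u\in R$ we have $1-g[u]=\kappa(u)+\lambda(u)$, where $\lambda(u)$ is the total weight of the lone edges that contain $u$ and meet a triangle in $\cT_0$.

Only outer edges contribute sets with two or more vertices in $R$. Hence $g[T]\le\varepsilon$ for all $3$-sets $T\subseteq V'$, and $m_g(T)\le1/\theta$ for $T\subseteq R$ by Lemma~\ref{lem:tight}(d). If $T$ contains a new vertex, then $m_g(T)\le1+\eta\le1/\theta$. So Lemma~\ref{lem:round} provides a random set $Q\subseteq V'$.

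Take a smallest cover of $V'\setminus Q$ as in that lemma. Replace each of its edges by the edge of $H$ that contributed it, each singleton $\{u\}\subseteq R$ by an edge containing $u$, and each singleton $\{v_T\}$ by an edge meeting $T$. We get a family $\cC\subseteq E$ which covers $R\setminus Q$ and meets every $T\in\cT_1$ with $v_T\notin Q$. Since $\gamma=\eta^6$, it satisfies
\begin{equation}\label{eq:C}
\EE|\cC|\le\Bigl(\frac43-\frac\eta9\Bigr)(\mu+z+p)+\eta^2(\ell_1+|R|).
\end{equation}

We make two further kinds of random choices, with new independent coins. First, each linking edge $e$ is \emph{selected} with probability $5f(e)<1$. Second, each $u\in R\cap Q$ picks one of the edges counted in $\kappa(u)+\lambda(u)$, with probability proportional to its weight. By Lemma~\ref{lem:round}(a), the overall probability that a vertex $u\in R$ picks a given such edge $e$ is $f(e)$. There are three possible outcomes.
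\begin{itemize}
\item If $e$ is lone and $\lambda(u)\ge\eta^2$, we say that $u$ \emph{takes} $e$.
\item If $e$ is plain and $\kappa(u)\ge\eta^2$, we forget $e$ and call $u$ a \emph{client}.
\item Otherwise we call $u$ a \emph{stray}.
\end{itemize}
The expected number of strays is at most $2\eta^2|R|$. In addition, we declare every vertex $u\notin X$ with $\kappa(u)\ge\frac9{10}$ to be a client.

A triangle $T$ receives one \emph{hit} from each selected linking edge that meets it, and one from each vertex that takes an edge meeting it. It also receives a hit if $T\in\cT_1$ and $v_T\notin Q$. Let $N_T$ be the number of its hits. A special edge $e$ meeting $T$ contributes at most $5f(e)$ to $\EE N_T$, and so
\begin{equation}\label{eq:hits}
\EE N_T\le10\eta,\qquad\text{while}\qquad\sum_T\EE N_T\le15z+2\ell_1+|R|.
\end{equation}
A triangle that meets an edge of $S$ receives no hits, because that edge is private and disjoint from $R$. A triangle is \emph{open} if it receives no hits and meets no edge of $S$.

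\begin{claim}\label{cl:pairs}
$\sum_T\EE\binom{N_T}2\le150\eta z+2\eta^2|R|$.
\end{claim}
\begin{proof}
The selection of a linking edge is independent of all other choices. By (\ref{eq:hits}), the pairs of hits at a common triangle that involve a selected linking edge number at most $15z\cdot10\eta$ in expectation.

Any other pair comes from two distinct vertices $u,u'$ taking edges $e,e'$ that meet the same $T\in\cT_0$. Given $Q$ and the choice of $u$, the probability that $u'$ takes $e'$ is at most $f(e')/\eta^2$. The lone edges meeting $T$ have total weight less than $\eta^4$, and each has at most two vertices in $R$. So the sum of these conditional probabilities over $u'$ and $e'$ is at most $2\eta^2$. At most $|R|$ vertices $u$ take an edge, and the claim follows.
\end{proof}

\subsection{Completing the cover}
We now cover almost all clients at no extra cost, using the two edges that each open triangle needs anyway.

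\begin{claim}\label{cl:flow}
One can choose, for each open triangle, two edges that cover it, so that the expected number of clients not covered by these edges is $O(\eta^2)(z+\ell_1+|R|)$.
\end{claim}
\begin{proof}
For $u\notin X$ with $\kappa(u)\ge\eta^2$, put $L_u=\sum_T\kappa(u,T)N_T$, and call $u$ \emph{unlucky} if $L_u>\kappa(u)/20$. By (\ref{eq:hits}) we have $\EE L_u\le\kappa(u)/40$. Group the terms of $L_u$ by the source of the hit, which is a linking edge or a vertex of $V'$. By (\ref{eq:kappa}), each source contributes at most $9\varepsilon_0$. The contribution of a vertex of $V'$ depends only on its own coin and on whether it lies in $Q$. So Lemma~\ref{lem:round}(b) and (\ref{eq:var}) give $\Var L_u\le9\varepsilon_0\Lambda\,\EE L_u\le9\eta^6\,\EE L_u$. By Chebyshev's inequality,
\[ \PP(u\text{ is unlucky})\le\Bigl(\frac{40}{\eta^2}\Bigr)^2\cdot9\eta^6\,\EE L_u=O(\eta^2)\,\EE L_u. \]
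By (\ref{eq:kappa}) and (\ref{eq:hits}), the expected number of unlucky vertices is therefore $O(\eta^2)(z+\ell_1+|R|)$.

For each side $K$ of a triangle, define its \emph{load}
\[ A_K=\frac{10}9\sum_{u\text{ client}}\frac{f(K\cup\{u\})}{\kappa(u)}. \]
The clients outside $R$ are fixed and have $\kappa(u)\ge\frac9{10}$. A vertex $u\in R$ is a client with probability at most $\kappa(u)$. Hence Lemma~\ref{lem:tight}(b) gives
\[ \EE A_K\le\Bigl(\frac{10}9\Bigr)^2\Bigl(\frac12+\eta\Bigr)<\frac58=\frac23-\frac1{24}. \]
Only the terms with $u\in R$ are random. Each of them is at most $2\varepsilon_0/\eta^2$, and their sum over all $K$ is at most $\frac{10}9|R|$. Thus (\ref{eq:var}) yields $\sum_K\Var A_K=O(\eta^4)|R|$. Since $(x-\frac1{24})^+\le6x^2$ for all real $x$, we conclude that
\begin{equation}\label{eq:over}
\sum_K\EE\Bigl(A_K-\frac23\Bigr)^+=O(\eta^4)|R|.
\end{equation}

Now fix an outcome of the random choices, and form a network. There is an arc of capacity $1$ from the source to each client $u$, and from $u$ to each side $K$ of an open triangle with $K\cup\{u\}\in E$. There is an arc of capacity $1$ from each such side to its triangle, and an arc of capacity $2$ from each open triangle to the sink.

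Let $u$ be a client that is not unlucky. As $S$ is admissible, the sum of $\kappa(u,T)$ over the open triangles is at least $\frac9{10}\kappa(u)$. So $u$ can distribute one unit among the sides of open triangles, sending to each side $K$ no more than its term in $A_K$. Do this for all such clients, and then reduce the amounts so that each side receives at most $\frac23$. This loses at most $\sum_K(A_K-\frac23)^+$ in total, and the result is a feasible flow.

There is an integral flow of at least the same value. It assigns clients to sides, with at most one client for each side and at most two for each triangle. If $u$ is assigned to $K$, we choose the edge $K\cup\{u\}$. For an open triangle with fewer than two clients, we add edges through unused sides until two sides are used. Each open triangle is then covered by its two edges. The number of uncovered clients is at most the number of unlucky vertices plus $\sum_K(A_K-\frac23)^+$, and (\ref{eq:over}) finishes the proof.
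\end{proof}

\noindent{\it Proof of Proposition~\ref{pro:main}.}
We form an edge cover from the following:
\begin{itemize}
\item the edges of $\cC$, the selected linking edges, and the edges taken by vertices;
\item the edges of $S$, and one more edge for each triangle that they meet;
\item one edge for each triangle that has a hit and is not itself a selected edge;
\item the two edges chosen in Claim~\ref{cl:flow} for each open triangle;
\item one edge for each stray and for each client left uncovered in Claim~\ref{cl:flow}.
\end{itemize}
Every triangle with a hit meets an edge in the first item, so all of $X$ can be covered in this way. A vertex outside $X$ lies in $\bigcup S$ or in $R\setminus Q$, or takes an edge, or is a client or a stray. So it is covered too.

Let $a$ be the number of selected linking edges, and $a'$ the number of those that are triangles. Let $b$ be the number of vertices that take an edge, and $c$ the number of vertices $v_T$ outside $Q$. Let $q$ be the number of edges in the last item, and $t$ the number of triangles with a hit. The size of the cover is at most
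\[ |\cC|+a+b+2|\cT|-t-a'+q. \]
A linking edge that is not a triangle meets at least two triangles. Hence
\[ t\ge\sum_TN_T-\sum_T\binom{N_T}2\ge(2a-a')+b+c-\sum_T\binom{N_T}2, \]
and therefore
\[ \rho(H)\le2|\cT|+|\cC|-a-c+\sum_T\binom{N_T}2+q. \]
We have $\EE a=5z$, and $\EE c=p$ by Lemma~\ref{lem:round}(a). Taking expectations and using (\ref{eq:C}) and the two claims, we get
\begin{align*}
\rho(H)\le{}&2|\cT|+\Bigl(\frac43-\frac\eta9\Bigr)\mu+\Bigl(\frac13-\frac\eta9\Bigr)p-\Bigl(\frac{11}3-150\eta\Bigr)z\\
&+O(\eta^2)(z+\ell_1+|R|).
\end{align*}
Since $p\le2\ell_1$ and $\eta$ is small, the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:reg}}
Let $H$ be $3$-uniform and $d$-regular, with $d\ge1/\varepsilon_0$ sufficiently large in terms of $\eta$. We apply Section~3 to the constant function $f=1/d$, for which $|f|=|E|/d=n/3$.

If sets $T_1,\ldots,T_t$ as in the theorem exist, then $\rho(H)\ge2t=2|E|/\lceil3d/2\rceil$. It remains to prove the upper bound, and to find such sets when it is attained.

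\medskip
\noindent\underline{Case I}. $d$ is even.

The bound is (\ref{eq:stab}). If it is attained, then $\mu=\ell_0=\ell_1=z=0$, so all edges are plain. Each triangle then meets exactly $3d/2$ edges, and the triangles are the required sets.

\medskip
\noindent\underline{Case II}. $d$ is odd.

We must show that $\frac43|f|-\rho(H)\ge\rho(H)/(3d)$. In Example~\ref{ex:sharp} this gain comes entirely from the private edges $a_ixy$, so no error may be charged to private edges. We arrange this through the choice of $S$. Let $U$ be the set of vertices outside $X$ that lie in at least $d/20$ private edges.

\begin{claim}\label{cl:LLL}
There is an admissible set $S$ with $U\subseteq\bigcup S$.
\end{claim}
\begin{proof}
Let each $u\in U$ choose one of its private edges, uniformly and independently, and let $S$ be the set of chosen edges. For $w\notin X$ with $\kappa(w)\ge\eta^2$, let $B_w$ be the event that the inequality in the definition of admissibility fails at $w$.

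At most $d$ triangles $T$ have $\kappa(w,T)>0$. Each of them meets at most one private edge, which can be chosen by at most two vertices, each with probability at most $20/d$. So the number of vertices that choose an edge meeting one of these triangles is a sum of at most $2d$ independent indicators, with mean at most $40$. As $\kappa(w,T)\le3/d$, the event $B_w$ requires this number to be at least $j=\lceil\eta^2d/60\rceil$. Hence $\PP(B_w)\le40^j/j!$.

The choice of a vertex $u$ involves at most $d$ triangles, and so it is relevant to at most $3d^2/2$ events $B_w$. Thus each event is mutually independent of all but at most $3d^3$ others. For large $d$ we have $12d^3\cdot40^j/j!\le1$. By the Lov\'asz Local Lemma~\cite{EL}, with positive probability no $B_w$ occurs.
\end{proof}

We use this $S$ in Proposition~\ref{pro:main}. Since $1/d<\eta^4$, a triangle with a private edge belongs to $\cT_0$. Write $\ell_0=\ell^*+\ell'$, where $\ell^*$ is the total weight of the private edges, and put
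\[ W=\mu+\ell'+\ell_1+z. \]
This is the total weight of the edges that are neither plain nor private. A vertex of $R$ receives weight less than $\frac9{10}$ from plain edges. It is not in $U$, so it receives less than $\frac1{20}$ from private edges. Therefore $|R|\le60W$, and Proposition~\ref{pro:main} implies in particular that
\begin{equation}\label{eq:crude}
\rho(H)\le2|\cT|+2W.
\end{equation}

The degrees in a triangle add up to the odd number $3d$, so every triangle meets a special edge. Thus a triangle in $\cT_0$ meets a private edge, or at least two lone edges, or a linking edge. Counting these possibilities,
\[ |\cT|\le d\Bigl(\ell^*+\frac{\ell'}2+3z\Bigr)+\frac{\ell_1}{\eta^4}. \]
Together with (\ref{eq:slack}), this gives for large $d$
\begin{align*}
\frac43|f|-\rho(H)-\frac{2|\cT|}{3d}&\ge\frac\eta9(\mu+\ell_1)+\frac{\ell'}3+\frac z3-\frac{\ell_1}{\eta^4d}-O(\eta^2)W\\
&\ge\frac\eta{10}W.
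\end{align*}
Using (\ref{eq:crude}), we conclude that
\[ \frac43|f|-\Bigl(1+\frac1{3d}\Bigr)\rho(H)\ge\Bigl(\frac\eta{10}-\frac1d\Bigr)W\ge\frac\eta{20}W\ge0. \]
Since $|f|=|E|/d$, this says that $\rho(H)\le4|E|/(3d+1)$, as required.

If equality holds, then $W=0$, and every edge is plain or private. Each triangle then meets one private edge and $(3d-1)/2$ plain edges, which makes $\lceil3d/2\rceil$ in all. Again the triangles are the required sets. \qed

\end{document}
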